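# When Paying Creators for Training Data Increases AI Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Manzoor, Yang and Yao (2026) show that paying creators for training data can reduce their sales. Their market has two creators and uniform tastes, and its royalty on AI revenue equals the creators' share of content revenue. We allow any number of creators, general tastes, any royalty rate, and any sharing rule that pays everyone when everyone contributes. We keep their premises that fully trained AI has the same value to all consumers and that creators coordinate on contributing.

If no creator exits without compensation and demand is regular, one threshold determines the effect. Lower royalties reduce total sales of creators' content, and higher royalties raise them, whatever the sharing rule. Without regularity, two bounds replace the threshold.

We also solve the original two-creator market under equal splitting for every royalty rate. The solution covers every prompting effort at which AI has positive value, provided the low-quality creator's transfer rate is no larger than her rival's. It yields a necessary and sufficient condition for compensation to increase displacement and settles a case left open by Luo et al.

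*Keywords:* Generative AI; Platform Design; Royalties; Creator Economy

## 1 Introduction

A royalty on AI revenue changes a content platform's incentives in two ways. It makes AI sales less profitable, which favors creators' content. It also gives creators income that does not depend on their own sales, so the platform can divert their customers without losing their data.

Luo, Manzoor, Yang and Yao (2026), henceforth LMYY, identify the second force. Their main result (Propositions 2–3 and Corollary 2) shows that it prevails in a two-creator Hotelling market at one royalty rate, with the proceeds split equally. A regulator, however, must choose both the rate and the split, usually for many creators.

We determine which force prevails. Let $\alpha$ be creators' share of content revenue and $z$ the value of fully trained AI. Let $m$ be the marginal revenue of creators' content in the equilibrium without compensation. Suppose that this equilibrium retains every creator and that demand is regular, meaning that revenue is concave in quantity and demand has a negative derivative at the equilibrium price. In the model of Section 2, a royalty rate $\beta$ then lowers creators' total sales if
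$$\beta<\beta^\dagger\equiv 1-\frac{(1-\alpha)m}{z},$$
and raises them if $\beta>\beta^\dagger$ (Proposition 2). This holds even when creators respond to compensation by exiting, opting out or randomizing.

In LMYY's market we obtain the whole equilibrium for every rate, under equal splitting and a restriction on transfer rates that includes all the cases they study (Proposition 3). In their numerical example, every rate below about 80.6% increases displacement and every higher rate reduces it. Their rate of 30% leaves creators 7.5% of the market, down from 39.8%. Any equally split rate between 3.3% and 10.9% leaves creators no sales at all.

Two further results concern who designs the scheme and how it is split. In LMYY's main specification, a platform that sets its own rate always pays a positive royalty and fully displaces the low-quality creator (Proposition 4). Under quality-weighted sharing, we give an example in which the *high*-quality creator is fully displaced while her rival opts out and sells more than before (Proposition 6). The general threshold therefore concerns total sales and cannot be extended to each creator's sales.

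### 1.1 Related Work

LMYY is the closest work and, to our knowledge, the strongest previous result on this question. The game and the participation mechanism are theirs. We also reuse four of their arguments: pricing AI at its full value, constructing pure equilibria with two creators, bounding revenue with one contributor, and a surplus identity. They propose separate revenue shares as future work. They also leave the equilibrium undetermined for intermediate prompting effort and for quality weighting with a low transfer rate. We resolve the first of these two cases and solve an instance of the second.

Other research studies payments for training data through different channels. Keinan and Ben-Porat (2025) and Taitler et al. (2025) analyze strategic data sharing. Dai et al. (2026) and Achim (2026) examine property rights and the incentive to produce. Chaimanowong (2026) shows that a platform facing third-party AI can profit from compensation that encourages human creation. Our channel is the platform's pricing of both products.

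Treating revenue as a function of quantity follows Bulow and Roberts (1989). A platform's incentive to steer buyers toward its own product is familiar from Hagiu et al. (2022) and Anderson and Bedre-Defolie (2024).

## 2 Model Setup

### 2.1 Consumers

There is a finite set $N$ of creators and a unit mass of consumers with unit demand and type distribution $\mu$. Type $x$ values creator $j$'s content at $v_j(x)$. The $v_j$ are bounded, and each $v_j$ and each difference $v_i-v_j$ with $i\ne j$ has an atomless distribution. Define
$$v=\max_j v_j,\qquad Q(p)=\mu(v\ge p),\qquad Q_j(p)=\mu(v_j=v\ge p).$$

AI trained on the creators in $S\subseteq N$ is worth $a_S(x)$, net of prompting effort. The outside option is worth zero. Ties go first to creators' content and then to AI.

**Assumption 1 (Training data).** *The value $a_S$ is nondecreasing in $S$. Moreover, $a_\varnothing\le0$, $a_N\equiv z>0$, and $a_S(x)<z$ for all $x$ and all $S\ne N$.*

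### 2.2 Creators

A participating creator pays a cost $f_j>0$ and receives the share $\alpha\in(0,1)$ of her content revenue. Exit yields zero and removes her content and data.

Without compensation (NC), every participant contributes data and is not paid for it. With compensation (C), a participant either contributes or opts out. The set $S$ of contributors receives the fraction $\beta\in(0,1)$ of AI revenue, divided according to nonnegative shares $w_j(S)$ that sum to one. We require only that $w_j\equiv w_j(N)>0$ for every $j$.

*Equal splitting* means $w_j(S)=1/|S|$. *Full contribution* is the profile in which everyone participates and contributes.

### 2.3 Platform

The platform charges $P\ge0$ for creators' content and $P_{AI}\ge0$ for AI content. Let $D=\sum_jD_j$ and $D_{AI}$ be the resulting demands, in expectation if creators randomize. Profit is
$$(1-\alpha)PD+(1-\beta)P_{AI}D_{AI},$$
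with $\beta=0$ under NC. We call profit divided by $1-\alpha$ *scaled profit*.

### 2.4 Timing and Equilibrium

The platform sets prices, creators move simultaneously, and consumers buy. We study subgame-perfect equilibria.

As in LMYY, creators play a pure Nash equilibrium satisfying *weak participation* (nobody exits when indifferent) whenever one exists. Otherwise they play any mixed Nash equilibrium. We call the selected equilibrium their *play* at those prices.

**Assumption 2 (Benchmark participation).** *The function $pQ(p)$ has a unique maximizer $P^B$ on $[0,\infty)$. It satisfies $Q(P^B)<1$ and $\alpha P^BQ_j(P^B)\ge f_j$ for all $j$.*

Under full contribution at prices $(p,z)$, creator $j$'s net payoff is
$$R_j(p)=\alpha pQ_j(p)+w_j\beta z\,[1-Q(p)]-f_j.$$
Let
$$K_\beta=\{p\ge P^B:R_j(p)\ge0\text{ for all }j\}.$$
Then $P^B\in K_0\subseteq K_\beta$. For $p\in K_\beta$, full contribution is a Nash equilibrium at $(p,z)$ (Lemma B.2).

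**Assumption 3 (Coordination).** *Under C, creators play full contribution at prices $(p,z)$ with $p\in K_\beta$.*

Suppose no consumer values two creators at $P^B$ or more, as in LMYY's market. Then Assumption 3 follows from their Pareto selection rule unless every $R_j(p)$ is zero. Indeed, any other profile gives creator $j$ either zero or $R_j(p)$ less her positive royalty. We resolve the remaining tie in favor of contribution, and Proposition 2 does not use that tie. We impose no coordination at other prices.

Assumptions 1–3 hold throughout.

### 2.5 The Hotelling Market

LMYY's market, which we call the *Hotelling market*, is the following special case. There are two creators, $L$ and $H$, with qualities $0<q_L<q_H<1$ and costs $f_j=\phi q_j$. Types are uniform on $[0,1]$, and
$$v_L=q_L-x,\qquad v_H=q_H-(1-x).$$
Let $b\le1$ be base AI quality less base prompting effort, and let $\tau_L,\tau_H\in(0,1)$ be transfer rates. With $y_k=b+\tau_kq_k$,
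$$a_\varnothing=b-1,\quad a_{\{L\}}=y_L-x,\quad a_{\{H\}}=y_H-(1-x),\quad z=b+\tau_Lq_L+\tau_Hq_H>0.$$
Write
$$t=q_H+q_L,\quad g=\frac{q_H-q_L}{2},\quad \rho=\frac{q_H}{q_L},\quad s=\sqrt{q_L^2-4\phi q_L/\alpha}.$$
Following LMYY, we require
$$\rho<1+\sqrt2,\qquad 0<\phi\le\phi^B\equiv\frac{\alpha t(3q_L-q_H)}{16q_L},$$
so that $g\le s<q_L$. Their main result further takes $\beta=\alpha$, equal splitting, $b\ge0$ and $\tau_L=\tau_H=1/2$.

## 3 Main Analysis

### 3.1 Benchmark and the Opportunity Cost of a Content Sale

Without AI, the platform charges $P^B$ and leaves some consumers unserved. With full contribution and prices $(p,z)$, its scaled profit is
$$\Pi_c(p)=pQ(p)+c\,[1-Q(p)],\qquad c\equiv\frac{(1-\beta)z}{1-\alpha}.$$
It therefore prices creators' content like a monopolist with marginal cost $c$. Let $c_0=z/(1-\alpha)$ be this cost under NC. Compensation lowers the cost from $c_0$ to $c$ and enlarges the set of sustainable prices from $K_0$ to $K_\beta$.

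### 3.2 Without Compensation (NC)

**Proposition 1 (Equilibrium under NC).** *In an NC equilibrium that retains all creators, $P_{AI}^{NC}=z$ and $P^{NC}$ maximizes $\Pi_{c_0}$ on $K_0$. An equilibrium exists, and every equilibrium retains all creators, in each of the following cases.*

1. *There are two creators, and $a_{\{k\}}-v_k$ is constant for each $k$.*
2. *Each consumer has nonnegative value for at most one creator, each $a_S$ is constant, and $\max_{p\ge0}\Pi_{c'}(p)<\max_{K_0}\Pi_{c_0}$, where $c'=\max_{S\ne N}a_S^+/(1-\alpha)$.*

*The Hotelling market falls under case 1 and has $P^{NC}=t/4+\tfrac12\min\{c_0,s-g\}$.*

*Proof.* See Appendix B.2.

Case 1 extends LMYY's argument to general tastes. Case 2 covers any number of creators with separate audiences and sufficiently valuable data.

### 3.3 With Compensation (C)

Define the revenue curve by $\mathrm{Rev}(0)=0$ and
$$\mathrm{Rev}(d)=d\cdot\max\{p\ge0:Q(p)\ge d\},\qquad 0<d\le Q(0).$$
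For $d\ne D^{NC}$, let
$$\sigma(d)=\frac{\mathrm{Rev}(d)-\mathrm{Rev}(D^{NC})}{d-D^{NC}},$$
and set
$$m^+=\sup_{d>D^{NC}}\sigma(d),\qquad m^-=\inf_{d<D^{NC}}\sigma(d).$$

**Proposition 2 (The royalty threshold).** *Fix an NC equilibrium that retains all creators, and suppose that $Q'(P^{NC})$ exists and is negative. Let $m=P^{NC}+D^{NC}/Q'(P^{NC})$. Then $m^-\le m\le m^+$. For every sharing rule and every equilibrium under C:*

1. *If $c>m^+$, then $D^C<D^{NC}$. If also $m^-\ge0$, then $D_{AI}^C>D_{AI}^{NC}$.*
2. *If $c<m^-$, then $D^C>D^{NC}$ and $D_{AI}^C<D_{AI}^{NC}$.*

*If $\mathrm{Rev}$ is concave, then $m^-=m=m^+\ge0$. In that case, compensation lowers creators' total sales and raises AI sales when $\beta<\beta^\dagger=1-(1-\alpha)m/z$. It does the reverse when $\beta>\beta^\dagger$.*

*Proof.* See Appendix B.3.

Any positive royalty makes all participation constraints slack at the old prices, so the platform can profitably move the content price. The direction depends on whether its margin on AI exceeds the marginal revenue of content. The proof shows that inducing exit or opt-out cannot make a move in the other direction profitable.

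The conclusions hold at all prices that earn more under C than the old prices do, and such prices exist. They therefore also describe nearly optimal prices, should a sharing rule leave the platform without an exact optimum.

**Corollary 1 (Full displacement).** *If $K_\beta$ contains a global maximizer of $\Pi_c$, then an equilibrium under C exists. Every equilibrium has full contribution, $P_{AI}^C=z$, and $P^C$ equal to such a maximizer. In particular, AI serves the entire market whenever*
$$\max_j\frac{f_j}{w_jz}\le\beta\le1-\frac{(1-\alpha)\sup v}{z}.$$

*Proof.* See Appendix B.3.

The Hotelling revenue curve is not concave, because it has a kink where $L$'s sales vanish. Explicit bounds are nevertheless available. Let $c^*=q_L-\sqrt2\,g$, which is positive.

**Corollary 2 (Any sharing rule in the Hotelling market).** *If $c>s-g$, every equilibrium has $D^C<D^{NC}$. If $c<\min\{s-g,c^*\}$, the equilibrium has full contribution and $P^C=t/4+c/2<P^{NC}$, so both creators sell more.*

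*Proof.* See Appendix B.3.

Under equal splitting we can find the equilibrium itself. Let $r=\beta z/2$. Identifying all prices above $q_H$ with $q_H$, the set $K_\beta$ is the union of two intervals:

- $[t/4,\bar p]$, where $\bar p$ is the largest $p\le q_L$ with $\alpha p(q_L-p)+r(1-t+2p)\ge\phi q_L$;
- the possibly empty interval $I$ of prices $p\in[q_L,q_H]$ with
$$r(1-q_H+p)\ge\max\{\phi q_L,\ \phi q_H-\alpha p(q_H-p)\}.$$

**Proposition 3 (Equilibrium under C at every royalty rate).** *Consider the Hotelling market with equal splitting and $\tau_L\le\tau_H$, and let $\beta\in(0,1)$.*

1. *An equilibrium exists. The equilibrium outcomes are exactly those with full contribution, $P_{AI}^C=z$ and $P^C\in\arg\max_{K_\beta}\Pi_c$. Thus $P^C$ is the more profitable of $\min\{t/4+c/2,\bar p\}$ and, if $I\neq\varnothing$, the point of $I$ nearest to $(q_H+c)/2$.*

2. *The inequalities*
$$D_L^C<D_L^{NC},\qquad D_H^C<D_H^{NC},\qquad D_{AI}^C>D_{AI}^{NC}\tag{1}$$
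*hold in every equilibrium if and only if either $c>s-g$, or*
$$c^*<c\le s-g\quad\text{and}\quad r(1-d^*)>\phi q_L,$$
*where $d^*$ is the smaller root of $d(q_H-c-d)=\tfrac12(t/2-c)^2$.*

*Proof.* See Appendix B.4.

LMYY's main specification has $c=z\ge t/2>s-g$, so their displacement comparison is a special case. In that specification the platform's unconstrained optimum satisfies both participation constraints. At other rates the constraints can bind, and the platform might try to evade them by inducing a creator to opt out or randomize. Part 1 shows that it cannot gain in this way.

**Example.** LMYY illustrate their results with $q_H=0.7$, $q_L=0.4$, $\alpha=0.3$, $\phi=\phi^B/2$ and $z=0.55$. Here $s-g\approx0.152$ is below $c^*\approx0.188$. Corollary 2 therefore gives the same threshold for every sharing rule:
$$1-\frac{(1-\alpha)(s-g)}{z}\approx0.806.$$
Under equal splitting, Corollary 1 gives full displacement for $0.033\le\beta\le0.109$.

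### 3.4 The Platform's Compensation Decision

LMYY's Corollary 4 shows that the platform may prefer NC to compensation at the rate $\alpha$. In their main specification, this preference disappears once the platform can choose the rate.

**Proposition 4 (The platform's preferred rate).** *Consider the Hotelling market with equal splitting, $\tau_L\le\tau_H$ and $z\ge t/2$. Let the platform choose among NC and all rates $\beta\in(0,1)$. An optimal choice exists. Every optimal choice has $\beta>0$, gives $D_L^C=0$, and leaves at least one creator a net payoff of zero.*

*Proof.* See Appendix B.5.

Paying $L$ through the royalty pool costs the platform less than preserving her sales, even though half of the pool goes to $H$.

### 3.5 Welfare Analysis

**Proposition 5 (Welfare).** *Suppose the hypotheses of Proposition 2 hold, $c>m^+$, and the equilibrium under C has full contribution. Then compensation strictly lowers consumer surplus. It strictly raises total surplus if $z>\mathbb E[v\mid v\ge P^{NC}]$.*

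*Both conclusions hold in the Hotelling market with equal splitting, $\tau_L\le\tau_H$ and $z\ge t/2$, at every positive rate below $1-(1-\alpha)(s-g)/z$.*

*Proof.* See Appendix B.5.

This extends LMYY's two surplus comparisons to an interval of rates. Their finding that both creators gain does not extend. In the example, the equally split rate $\beta=2\phi q_H/z\approx0.0328$ fully displaces both creators and pays $H$ exactly her cost. Her net payoff under NC is positive.

## 4 Extensions

### 4.1 Imperfect Steerability

With $\beta=\alpha$, equal splitting and $\tau_L=\tau_H=1/2$, LMYY's Proposition 6 leaves one range of prompting effort unsolved. In our notation, it is the range where $c^*<z<t/2$ and $R_L((q_H+z)/2)<0$.

Proposition 3 settles this range. On $[(q_H+z)/2,q_H]$, the payoff $R_L$ increases and $R_H$ decreases. The second candidate in Proposition 3 is therefore the price at which $L$ breaks even,
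$$p_L=q_H-1+\frac{2\phi q_L}{\alpha z}.$$
It is available exactly when $\alpha p_L(q_H-p_L)\ge2g\phi$. The platform chooses the more profitable of $\min\{t/4+z/2,\bar p\}$ and, when available, $p_L$.

Where $p_L$ is chosen, *worse* AI leads to *more* displacement. The platform must move more of $H$'s customers to AI in order to finance $L$'s royalty.

### 4.2 Quality-Weighted Compensation

Quality weighting divides the pool among contributors in proportion to $\tau_jq_j$. LMYY's Proposition 8 shows that their equilibrium fails under this rule when $\tau_L$ is small, but does not identify what replaces it. The creators' roles can reverse.

**Proposition 6 (Displacement of the high-quality creator).** *Consider the Hotelling market with quality weighting and*
$$\beta=\alpha,\quad\phi=\phi^B,\quad(q_H,q_L,b,\tau_H,\tau_L)=(0.96,\ 0.64,\ 1,\ 0.5,\ 10^{-4}).$$
*The unique equilibrium outcome under C has prices $(P,P_{AI})=(0.35,0.77)$. Creator $H$ contributes and sells nothing. Creator $L$ opts out and sells $0.29$.*

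*Proof.* See Appendix B.6.

Under NC, $H$ sells $0.56$ and $L$ sells $0.24$. Total sales fall, as Corollary 2 requires, while $L$'s sales rise. Hence neither full contribution nor (1) extends to every sharing rule.

## 5 Conclusion

With regular demand and no exit before compensation, the royalty rate determines whether compensation lowers or raises creators' total sales. The sharing rule can change who is displaced, but not the direction of the total effect. In the Hotelling market, a small royalty can displace creators more than a large one.

The general threshold relies on a common content price, on fully trained AI having the same value to all consumers, and on coordination among creators. It does not cover markets in which creators exit without compensation. For irregular demand it leaves the range $m^-\le c\le m^+$ undetermined, and we settle that range completely only in the setting of Proposition 3.

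## References

Achim P (2026) Learning to compete: Intellectual property and generative AI. arXiv:2612.15389.

Anderson SP, Bedre-Defolie Ö (2024) Hybrid platform model: Monopolistic competition and a dominant firm. *RAND Journal of Economics* 55(4).

Bulow J, Roberts J (1989) The simple economics of optimal auctions. *Journal of Political Economy* 97(5):1060–1090.

Chaimanowong W (2026) Content platform GenAI regulation via compensation. arXiv:2604.06194.

Dai Y, Farboodi M, Golrezaei N, Shahshahani S (2026) Market design for AI: Beyond the copyright binary. arXiv:2606.12260.

Hagiu A, Teh TH, Wright J (2022) Should platforms be allowed to sell on their own marketplaces? *RAND Journal of Economics* 53(2):297–327.

Keinan G, Ben-Porat O (2025) Strategic content creation with GenAI: To share or not to share? arXiv:2505.16358.

Luo L, Manzoor E, Yang N, Yao F (2026) Paying creators for training data can increase AI displacement. arXiv:2611.20204.

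Taitler B, Madmon O, Tennenholtz M, Ben-Porat O (2025) Data sharing with a generative AI competitor. arXiv:2505.12386.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\ \beta,\ w_j$ | Share of content revenue, royalty rate, share of the royalty pool |
| $z$ | Value of AI trained on all creators |
| $Q,\ Q_j,\ \mathrm{Rev}$ | Demand curves and revenue curve without AI |
| $c,\ c_0$ | $(1-\beta)z/(1-\alpha)$ and its value at $\beta=0$ |
| $\Pi_c,\ R_j$ | Scaled profit and net payoff under full contribution at $(p,z)$ |
| $K_\beta,\ \Pi^*$ | Sustainable content prices and $\max_{K_\beta}\Pi_c$ |
| $t,\ g,\ \rho,\ s,\ y_k$ | Hotelling quantities of Section 2.5 |
| $r,\ c^*$ | $\beta z/2$ and $q_L-\sqrt2\,g$ |
| $u^+$ | $\max\{u,0\}$ |

## Appendix B: Proofs

Profits are scaled unless stated otherwise, so a profile yields $PD+(c/z)P_{AI}D_{AI}$. The functions $\Pi_c$ and $R_j$ are continuous and are constant for $p\ge\sup v$. Hence $\Pi^*\equiv\max_{K_\beta}\Pi_c$ is attained, and $\Pi^*\ge\Pi_c(P^B)$.

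### B.1 Equilibrium Properties

The first two lemmas apply to both regimes.

**Lemma B.1 (Profit bounds).**

*(a) Any play yields at most $\mathrm{Rev}(D)+cD_{AI}\le\mathrm{Rev}(D)+c(1-D)$.*

*(b) A profile without AI revenue yields less than $\Pi_c(P^B)$. Also, $\Pi_c(p)<\Pi_c(P^B)$ for $p<P^B$.*

*(c) Any profile yields at most $\max_{p\ge0}\Pi_c(p)$. Equality requires full contribution, $P_{AI}=z$, and that $P$ be a maximizer.*

*Proof.* (a) Buyers of creators' content have $v\ge P$. So $D\le Q(P)$ in every profile, and hence in expectation. This gives $PD\le\mathrm{Rev}(D)$. AI sells only if $P_{AI}\le z$, and $D+D_{AI}\le1$.

(b) Such a profile yields at most $PQ(P)\le P^BQ(P^B)<\Pi_c(P^B)$. For $p<P^B$, we have $pQ(p)<P^BQ(P^B)$ and $1-Q(p)\le1-Q(P^B)$.

(c) Profit is at most $PD+c(1-D)$. This is affine in $D\in[0,Q(P)]$, so it is at most $\max\{c,\Pi_c(P)\}$. Since $c=\Pi_c(p)$ for large $p$, the bound follows.

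At equality, AI revenue is positive by (b), which forces $P_{AI}=z$. By Assumption 1, AI sells at that price only under full contribution. Profit is then $\Pi_c(P)$. ∎

**Lemma B.2 (Full contribution).**

*(a) Let $P_{AI}\le z$ and $p=P+z-P_{AI}$. Under full contribution, $D_j=Q_j(p)$ and $D_{AI}=1-Q(p)$. Net payoffs are at most $R_j(p)$. Profit is at most $\Pi_c(p)$, with equality exactly when $P_{AI}=z$.*

*(b) For $p\in K_\beta$, the play at $(p,z)$ is full contribution.*

*(c) If the play at some prices is full contribution, profit is at most $\Pi^*$. Equality requires $P_{AI}=z$ and $P\in\arg\max_{K_\beta}\Pi_c$.*

*Proof.* (a) Every consumer obtains $z-P_{AI}\ge0$ from AI. She buys from her favorite creator if $v\ge p$ and buys AI otherwise. The bounds follow from $P\le p$ and $P_{AI}\le z$, both of which are strict when $P_{AI}<z$.

(b) At $P_{AI}=z$, AI never offers positive utility, so it takes no sales from creators. Opting out thus forfeits the royalty without changing sales, and exit yields $0\le R_j(p)$. Full contribution is therefore a Nash equilibrium.

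Under C, Assumption 3 selects it. Under NC, rivals' exit can only increase a creator's sales, so weak participation excludes every other pure profile.

(c) If $P_{AI}>z$, apply Lemma B.1(b). Otherwise, net payoffs are nonnegative, so (a) gives $R_j(p)\ge0$ for all $j$. Either $p\in K_\beta$ or $p<P^B$. The claim follows from (a) and Lemma B.1(b). ∎

**Lemma B.3 (Pure participation; cf. LMYY, Lemma B.1).** *Suppose two creators choose only whether to participate, and each gains weakly more from participating when the other exits. Then a pure equilibrium satisfying weak participation exists.*

*Proof.* Call a creator willing if participation gives her a nonnegative payoff. If both are willing together, let both participate. Otherwise some $j$ is unwilling when her rival $k$ participates. If $k$ is willing alone, let only $k$ participate. If not, $k$ is never willing, so let $k$ exit and let $j$ participate exactly when she is willing alone. ∎

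### B.2 Proof of Proposition 1

The platform can secure $\Pi^*$ by Lemma B.2(b), so the first claim follows from Lemma B.2(c). For the two cases, it suffices to show that play is always pure and that any play with an exit yields less than $\Pi^*$.

*Case 1.* A rival's exit removes a competitor and weakly worsens the AI, so Lemma B.3 makes play pure. A sole participant $k$ must have positive sales. Since $a_{\{k\}}-v_k$ is constant, all consumers then weakly prefer her content to AI, and AI sells nothing. With no participants, AI earns nothing. Lemma B.1(b) applies in both events.

*Case 2.* Fix prices. If the participants are $S\ni j$, creator $j$ earns
$$\alpha P\,\mu\big(v_j\ge P+(a_S-P_{AI})^+\big).$$
The values of $a_S$ at which she covers her cost form a downward-closed subset of $\mathbb R$. These subsets are nested.

Order the creators from the largest subset to the smallest. Admit each in turn if she covers her cost after her own admission. The final AI value is acceptable to the last creator admitted, and hence to all earlier ones. Rejected creators remain unwilling because $a_S$ is nondecreasing. This is a pure equilibrium satisfying weak participation.

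Any profile with an exit yields at most $PD+c'(1-D)\le\max_p\Pi_{c'}(p)<\Pi^*$.

*The Hotelling market.* Here $Q(p)=\min\{1,(q_L-p)^++(q_H-p)^+\}$. For $p\le q_L$, we have $pQ(p)\le t^2/8$, with equality only at $p=t/4$. For $p\ge q_L$, we have $pQ(p)\le q_H^2/4<t^2/8$. So $P^B=t/4$ and $Q(P^B)=t/2<1$.

For $p\ge t/4>(t-1)/2$, the two audiences are disjoint and $Q_j(p)=(q_j-p)^+$. Since $\phi^B<\alpha t/4$, under NC or equal splitting we have
$$R_H(p)-R_L(p)=2g(\alpha p-\phi)>0\qquad\text{on }[t/4,q_L].\tag{2}$$
Solving $L$'s constraint gives $K_0=[t/4,(q_L+s)/2]$, whose upper endpoint equals $t/4+(s-g)/2$. In particular, Assumption 2 holds.

On $[t/4,q_L]$, the function $\Pi_c(p)=c+(p-c)(t-2p)$ is a concave parabola with vertex $t/4+c/2$. Setting $c=c_0$ gives $P^{NC}$. ∎

### B.3 Proof of Proposition 2 and Corollaries 1 and 2

*Step 1 (Marginal revenue).* Since $Q'(P^{NC})<0$, we have $\mathrm{Rev}(D^{NC})=P^{NC}D^{NC}$ and $0<D^{NC}<Q(0)$. The price $p(d)$ that defines $\mathrm{Rev}(d)$ satisfies $Q(p(d))=d$ and tends to $P^{NC}$ as $d\to D^{NC}$. Hence $\sigma(d)\to m$, which gives $m^-\le m\le m^+$.

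If $\mathrm{Rev}$ is concave, then $\sigma$ is nonincreasing and the three numbers coincide. They are nonnegative because $D^{NC}\le Q(P^B)$ and $Q(P^B)$ maximizes $\mathrm{Rev}$.

*Step 2 (The platform can improve on the old prices).* We have $P^{NC}\in K_0$ and $w_j\beta z(1-D^{NC})>0$. Thus $R_j(P^{NC})>0$ under C for every $j$, and all nearby prices $p\ge P^B$ lie in $K_\beta$. Moreover,
$$\Pi_c'(P^{NC})=Q'(P^{NC})(m-c).$$

If $c>m$, a small price increase is feasible and profitable. If $c<m$, then $m>0$, so $pQ(p)$ has a nonzero derivative at $P^{NC}$. Hence $P^{NC}>P^B$, and a small decrease is feasible and profitable. In either case, Lemma B.2(b) shows that equilibrium profit exceeds $\Pi_c(P^{NC})$.

*Step 3 (Direction of the change).* By Lemma B.1(a), any prices and play that earn more than $\Pi_c(P^{NC})$ satisfy
$$\mathrm{Rev}(D^C)+cD_{AI}^C>\mathrm{Rev}(D^{NC})+c(1-D^{NC}).\tag{3}$$
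Since $D_{AI}^C\le1-D^C$, it follows that
$$\mathrm{Rev}(D^C)-\mathrm{Rev}(D^{NC})>c\,(D^C-D^{NC}).$$
Thus $D^C\ne D^{NC}$. If $D^C>D^{NC}$, then $c<\sigma(D^C)\le m^+$. If $D^C<D^{NC}$, then $c>\sigma(D^C)\ge m^-$. This proves both claims about $D^C$.

In part 1, $m^-\ge0$ gives $\mathrm{Rev}(D^C)\le\mathrm{Rev}(D^{NC})$. Then (3) gives $D_{AI}^C>1-D^{NC}=D_{AI}^{NC}$. In part 2, $D_{AI}^C\le1-D^C<D_{AI}^{NC}$. ∎

*Proof of Corollary 1.* The first claim follows from Lemmas B.1(c) and B.2(b). If $c\ge\sup v$, the maximizers of $\Pi_c(p)=c+(p-c)Q(p)$ are exactly the prices with $Q(p)=0$. These lie in $K_\beta$ when $w_j\beta z\ge f_j$ for all $j$. ∎

*Proof of Corollary 2.* For $d\ge D^{NC}$, the curve $\mathrm{Rev}(d)=d(t-d)/2$ is concave. Hence
$$m^+=m=2P^{NC}-t/2=\min\{c_0,s-g\},$$
and Proposition 2 gives the first claim.

Now let $c\le s-g$, and define
$$p_3=t/4+c/2\in K_0,\qquad W=\tfrac12(t/2-c)^2.$$
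On $[0,q_L]$, the function $(p-c)Q(p)$ has maximum $W$, attained only at $p_3$. On $[q_L,\infty)$ it is at most $(q_H-c)^2/4$, which is below $W$ exactly when $c<c^*$.

If $c<\min\{s-g,c^*\}$, Corollary 1 therefore gives $P^C=p_3$. Since also $c<c_0$, we have $p_3<P^{NC}$. ∎

### B.4 Proof of Proposition 3

The description of $K_\beta$ follows from (2) and the concavity of each $R_j$ on $[t/4,q_L]$ and on $[q_L,q_H]$. On these intervals, $\Pi_c$ is a concave parabola with vertex $t/4+c/2$ and $(q_H+c)/2$, respectively. This gives the two candidate prices.

By Lemma B.2, part 1 follows once we show that, at any prices, a play other than full contribution yields less than $\Pi^*$.

*Step 1 (Large royalties).* Suppose $r\ge\phi q_H$. On $[q_L,q_H]$,
$$R_L\ge r(1-2g)-\phi q_L\ge2g\phi(1-q_H)>0.$$
Also $R_L(t/4)\ge0$, so concavity and (2) give $[t/4,q_L]\subseteq K_\beta$. On $[q_L,q_H]$, the payoff $R_H$ is concave and nonnegative at both ends.

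Thus $K_\beta=[t/4,\infty)$. By Lemma B.1(b), $\Pi^*$ is the global maximum of $\Pi_c$, and Lemma B.1(c) finishes this case. From now on, assume $r<\phi q_H$.

*Step 2 (Exposure).* Fix prices. Call creator $k$ *exposed* if
$$y_k-P_{AI}>(q_k-P)^+.$$
If $k$ is not exposed, AI trained on her alone sells nothing. Either her content is weakly better for everyone, or AI gives almost everyone negative utility.

If $k$ is exposed, she sells nothing whenever she contributes. When she is the sole contributor, AI revenue is at most $P_{AI}(y_k-P_{AI})\le y_k^2/4$. When both contribute, half of AI revenue is at most $P_{AI}/2<y_k/2$. Since $0<y_k<\min\{2,z\}$, her gross payoff from contributing is always below $r$.

As $r<\phi q_H$, an exposed $H$ never contributes.

*Step 3 (Prices with pure play).* Suppose that $L$ is not exposed or that $\beta y_L^2/4<\phi q_L$. Apply Lemma B.3 to the participation game without AI at price $P$, and let all participants opt out.

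Consider a unilateral deviation to contributing. It gives an unexposed creator the same payoff as opting out, and it gives an exposed creator a negative payoff. The profile is therefore an equilibrium under C that satisfies weak participation.

It follows that the selected play is pure, and that a sole contributor in it is unexposed. Unless the play is full contribution, AI earns nothing and Lemma B.1(b) applies.

*Step 4 (Restrictions in the remaining case).* Suppose now that $L$ is exposed and $\beta y_L^2/4\ge\phi q_L$. Let $\lambda=y_L^2/z$. Then $r\lambda/2\ge\phi q_L$ and $r<\phi q_H$, so
$$\lambda\rho>2.\tag{4}$$

Put $u=\tau_Lq_L\in(0,1)$. We have $0<y_L\le1+u$, and $\tau_L\le\tau_H$ gives $z\ge y_L+\rho u$. Since $y^2/(y+\rho u)$ increases in $y>0$,
$$\lambda\le\frac{(1+u)^2}{1+u+\rho u}=1+\frac{u(1+u-\rho)}{1+u+\rho u}.$$
If $\rho<1+u$, then $\rho<2$ and $\lambda<1+(2-\rho)/3$. This gives $\lambda\rho<\rho(5-\rho)/3<2$, contradicting (4). Hence $\rho\ge1+u$, and therefore
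$$\lambda\le1,\qquad\rho>2,\qquad r\ge2\phi q_L.$$

For $p\ge q_H/2>q_L$, we have $Q(p)<1/2$ and so $R_L(p)>0$. Thus
$$p\ge q_H/2\ \text{ and }\ R_H(p)\ge0\quad\Longrightarrow\quad p\in K_\beta.\tag{5}$$
For $p\in[q_H/2,t/2]$,
$$\alpha p(q_H-p)\ge\alpha tg/2>\phi^Bq_H.$$
The last inequality is equivalent to $4(\rho-1)>\rho(3-\rho)$, which holds for $\rho>2$. Hence $[q_H/2,t/2]\subseteq K_\beta$.

*Step 5 (Bounding the remaining plays).* A profile in which only $L$ contributes yields at most
$$\frac{q_H^2}{4}+\frac{c\lambda}{4}<\frac{q_H^2}{4}+c\Big(1-\frac{q_H}{2}\Big)=\Pi_c(q_H/2)\le\Pi^*.$$
By Step 2, a profile in which only $H$ contributes either has probability zero or has no AI revenue. A profile with no contributor has no AI revenue. So every profile in the support, other than full contribution, yields less than $\Pi^*$.

We are done unless $H$ contributes with positive probability. Suppose she does, so that she is unexposed. Since $L$ is exposed, $P_{AI}<z$ and $P+z-P_{AI}>q_L$.

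*Case $c\le q_L$.* The maximizer $(q_H+c)/2$ of $\Pi_c$ on $[q_L,\infty)$ lies in $[q_H/2,t/2]\subseteq K_\beta$. By Lemma B.2(a), full contribution also yields less than $\Pi^*$.

*Case $c>q_L$.* It suffices to bound expected profit conditional on $H$ contributing. Let $d<1$ be her conditional expected sales. Since $d\le(q_H-P)^+$, we have $Pd\le d(q_H-d)$.

Every other consumer brings the platform less than $c$. A buyer of $L$'s content brings $P\le q_L$, an AI buyer brings $cP_{AI}/z$, and a nonbuyer brings nothing. Conditional profit is therefore strictly below
$$F(d)=d(q_H-d)+c(1-d).$$
If $d\ge q_H/2$, then $F(d)\le\Pi_c(q_H/2)\le\Pi^*$.

If $d<q_H/2$, then $F(d)=\Pi_c(q_H-d)$. Because $H$ is unexposed, she receives a royalty only when both creators contribute. Her expected royalty is thus at most $r(1-d)$. Contributing is a best response, so its expected net payoff is nonnegative. Hence
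$$0\le\alpha d(q_H-d)+r(1-d)-\phi q_H=R_H(q_H-d).$$
By (5), $q_H-d\in K_\beta$, and again $F(d)\le\Pi^*$. This proves part 1.

*Step 6 (Part 2).* By part 1 and $P^{NC}<q_L$, the inequalities (1) are equivalent to $P^C>P^{NC}$. If $c>s-g$, this follows from Corollary 2.

Let $c\le s-g$, and take $p_3$ and $W$ from the proof of Corollary 2. The price $p_3\le P^{NC}$ is feasible and is the unique best price in $[t/4,q_L]$. So (1) holds in every equilibrium exactly when some $p=q_H-d\in I$ satisfies
$$d(q_H-c-d)>W.\tag{6}$$
Inequality (6) has solutions exactly when $c>c^*$. They form an open interval with lower endpoint $d^*>0$.

Each solution has $p>c$. It also has $p\ge q_L$, since otherwise $(p-c)(t-2p)>(p-c)(q_H-p)>W$, which is impossible.

It remains to check participation at such a price. Since $p_3\in K_0$ and $p_3<q_L$, we have $\phi\le\alpha Q_L(p_3)$. Therefore
$$2g\phi\le\alpha\,[Q_H(p_3)-Q_L(p_3)]\,Q_L(p_3)\le\tfrac{\alpha}{2}Q(p_3)^2=\alpha W<\alpha pd.$$
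So $R_H(p)-R_L(p)=\alpha pd-2g\phi>0$. A solution of (6) is thus feasible exactly when $r(1-d)\ge\phi q_L$. Given $c>c^*$, such a solution exists if and only if $r(1-d^*)>\phi q_L$. ∎

### B.5 Proof of Propositions 4 and 5

*Proof of Proposition 4.* Under equal splitting, the smallest total royalty that sustains a price $p\in[t/4,q_H]$ is
$$B(p)=2\max_j\,\big(\phi q_j-\alpha pQ_j(p)\big)^+.$$
By Propositions 1 and 3, unscaled equilibrium profit at any rate is at most the maximum of
$$G(p)=(1-\alpha)pQ(p)+z[1-Q(p)]-B(p).$$

At a maximizer $p^*$,
$$G(p^*)\ge G(t/4)>(1-\alpha)t^2/8\ge(1-\alpha)p^*Q(p^*).$$
Hence the rate $B(p^*)/(z[1-Q(p^*)])$ is below one, and it attains $G(p^*)$.

On $[t/4,q_L]$, equation (2) gives $B(p)=2(\phi q_L-\alpha p(q_L-p))^+$. Since $q_L-2p<0$ there, each one-sided derivative of $G$ is at least
$$(1-\alpha)(t-4p)+2z+2\alpha(q_L-2p)=t-4p+2z-2\alpha g\ge(4-2\alpha)g>0.$$
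Thus every maximizer has $p^*\ge q_L$, so $D_L^C=0$ and $B(p^*)>0$. At an optimum the total royalty equals $B(p^*)$, so some creator's constraint binds. ∎

*Proof of Proposition 5.* Lemma B.2 gives $P_{AI}^C=z$, and Proposition 2 then gives $P^C>P^{NC}$. Consumer surplus is $\mathbb E(v-P)^+$, which strictly falls.

Participation costs are the same in both regimes, so total surplus changes by
$$\int_{\{P^{NC}\le v<P^C\}}(z-v)\,d\mu.$$
This set has positive measure, and the mean of $v$ on it is at most $\mathbb E[v\mid v\ge P^{NC}]$. This proves the general claim.

In the Hotelling market, Proposition 3 gives full contribution, and the stated rates have $c>s-g\ge m^+$. At the NC demands,
$$\int_{\{v\ge P^{NC}\}}(z-v)\,d\mu=\sum_jD_j\Big(z-q_j+\frac{D_j}{2}\Big)=\Big(z-\frac t2\Big)D+D_HD_L>0,$$
where we use $D_H-D_L=2g$. ∎

### B.6 Proof of Proposition 6

Scaled profit equals total revenue here. Measure creators' payoffs in units of $\alpha$, so that the costs of $L$ and $H$ are $0.096$ and $0.144$. We have
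$$y_H=1.48,\qquad y_L=1.000064,\qquad z=1.480064,\qquad w_Lz<0.0002.$$
Define exposure as in Appendix B.4. Since $y_H-y_L>q_H-q_L$, creator $H$ is exposed whenever $L$ is. If $H$ is exposed, AI serves everyone under full contribution.

*Step 1 (At most one contributor).* Without AI revenue, revenue is at most $t^2/8=0.32$. If AI sells and only $L$ contributes, revenue is at most $(q_H^2+y_L^2)/4<0.49$. If AI sells and only $H$ contributes, revenue is at most
$$\max\{d(0.64-d)+e(1.48-e):d,e\ge0,\ d+e\le1\}=0.6482,$$
where $d$ is $L$'s demand and $e$ is AI demand. Equality requires $(d,e)=(0.29,0.71)$ and prices $(0.35,0.77)$.

*Step 2 (The bound is attained).* Suppose $H$ is exposed and $0.6482\le P_{AI}\le1.1$. If both contribute, $H$ receives more than $0.64$. If she contributes alone, all consumers with $x>0.64$ buy AI, so she receives at least $0.36\times0.6482>0.233$.

Opting out pays her at most $q_H^2/4=0.2304$, and her cost is $0.144$. Contributing is therefore strictly dominant for $H$.

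These conditions hold at $(0.35,0.77)$. There, $L$ receives $0.1015>0.096$ by opting out and less than $0.0002$ by contributing. The stated profile is thus the unique play, and it yields $0.6482$.

*Step 3 (Full contribution does worse).* Suppose some play gives positive probability to full contribution, and that this profile yields at least $0.6482$.

First let $H$ be unexposed. Then so is $L$, and the construction in Step 3 of Appendix B.4 shows that play is pure. With $p=P+z-P_{AI}$, the participation of $L$ requires $p(0.64-p)\ge0.0958$, so $p<0.402$. Revenue is then at most $0.32+0.204z<0.63$, a contradiction.

Now let $H$ be exposed. Then $P_{AI}\ge0.6482$, and full contribution pays $L$ less than $0.0002$. There are two cases.

- If $L$ is exposed, then $P_{AI}<y_L<1.1$. By Step 2, $H$ contributes with certainty. So $L$ does not contribute, a contradiction.
- If $L$ is unexposed, contributing and opting out pay her the same whenever $H$ does not contribute. For contributing to cover her cost in expectation, we need $P(0.64-P)\ge0.096$, that is, $P\in[0.24,0.4]$. If she instead opts out while $H$ contributes, every consumer with $x\le0.2$ buys from her. Such a consumer obtains at least $0.04$ from her content and at most $0.0318$ from AI, which in turn beats $H$'s content. So $L$ receives at least $0.048$, and opting out is strictly better than contributing. This is again a contradiction.

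Hence no play yields more than $0.6482$, and only the stated outcome attains it. ∎
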